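# Pretrained transformer learns low-dimensional target functions in-context at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oko, Song, Suzuki and Wu studied in-context learning of single-index targets $\sigma_*(\langle x,\beta\rangle)$, where $\beta$ is drawn from an $r$-dimensional subspace of $\mathbb R^d$ and the polynomial link $\sigma_*$ changes from task to task. For degree $P$ and information exponent $Q$, their guarantee uses $\tilde O(r^{4P})$ in-context examples and $\tilde O(d^{2Q+1}r)$ pretraining examples. We remove both exponents. We put one looped attention layer in front of their model and keep their training scheme: one gradient step on the squared loss, then ridge regression. The trained model reaches any fixed accuracy from $O(r)$ in-context examples and $\tilde O(dr)$ pretraining examples, without parameter updates at test time. With $N_{\rm pt}=\tilde\Omega(dr)$ pretraining examples and a test prompt of length $r\le N^*\le d$, its squared error is $\tilde O(r/N^*+dr/N_{\rm pt})$. Under Gaussian label noise, no learner can improve either term by more than logarithmic factors. We also show that the original architecture needs $\Omega(r^P)$ in-context examples however it is trained.

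## 1 Introduction

A model learns *in-context* when it infers a new input-output relation from the examples in its prompt while its weights stay fixed. Two data sets are involved: pretraining data reveal what the tasks share, and the prompt identifies the task at hand. A theory of in-context learning (ICL) should say how large each must be.

Oko, Song, Suzuki and Wu [OSSW24] gave an end-to-end answer for single-index models whose index vectors share an $r$-dimensional subspace of $\mathbb R^d$. After gradient-based pretraining, their prompt length depends on $d$ only through logarithms. They left two questions open.

- Their transformer regresses on a fixed basis of degree-$P$ polynomials and uses $r^{\Theta(P)}$ examples, although a task has only $r+O(1)$ parameters.

  > *Can a pretrained transformer learn both the index and the link from a prompt of length $O(r)$?*

- Their pretraining uses $d^{\Theta(Q)}$ examples, where $Q$ is the information exponent, although the subspace has fewer than $dr$ parameters.

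  > *Can gradient-based pretraining find the subspace from about $dr$ examples, whatever the value of $Q$?*

### 1.1 Our Contributions

We answer both questions affirmatively with one model, for the whole task class of [OSSW24].

**Theorem (Informal).** *Pretrain the transformer (2)–(3) by Algorithm 1. With probability at least $0.99$, it reaches any fixed prediction error with*
$$\underbrace{N_{\rm pt}=\tilde O(dr)}_{\text{pretraining examples}},\qquad \underbrace{N^*=O(r)}_{\text{test prompt length}},\qquad \underbrace{m=\tilde O(1)}_{\text{MLP width}}.$$
*The prompt length is optimal up to a constant. Under Gaussian noise, the pretraining size is optimal up to logarithms when $N^*\ll d$.*

Three comments help to place this result.

- The degree $P$ affects only constants and logarithms, and $Q$ plays no role. The bound $N^*=O(r)$ contains no factor of $\log d$.
- The loss remains the squared prediction loss. The architecture changes, and Theorem 3(iii) shows that it must.
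- The main new step is to differentiate the loss through an in-context power iteration. The resulting gradient has the same mean direction for every link, and its fluctuations are small enough to give the optimal $dr$ scaling.

### 1.2 Related Works

**In-context learning of single-index models.** Let $g_*\in\{1,2\}$ be the generative exponent of a polynomial link; it equals $2$ exactly when the link is even. Nishikawa et al. [NSO+25] proved that softmax attention learns the index in-context from $\tilde O(r^{3g_*/2})$ examples when all tasks share one link. Oh, Huang and Suzuki [OHS25] obtained $\tilde O(r^{3g_*})$ for Mamba, with a shared link and a coordinate subspace. Their pretraining cost is a large polynomial in $d$ that does not involve $Q$. Kuwataka and Suzuki [KS25] let the link vary, but train the weights on the test prompt.

Gu, Xu and Zdeborová [GXZ26] treat $r=d$ and a shared link with $Q=1$. They show that context length of order $d$ suffices in the infinite-pretraining limit, and study finite pretraining by the replica method.

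**Spectral methods and shared representations.** Applying PCA to examples with large labels is the trimmed PCA of Chen and Meka [CM20]; see also [MM18]. It is known that transformers can express the power method [HCC+25], and that looped normalized attention learns it when trained to predict principal components [WZC26]. Our forward pass combines these ideas. The analysis of a single gradient step goes back to [DLS22, BES+22].

Errors of the form $r/N^*+dr/N_{\rm pt}$ are the natural benchmark in linear meta-learning [TJJ21], and [MV25] studies transformers as metalearners for linear classification. Our minimax lower bound adapts standard tools [VL13, XR17].

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathrm{LN}(v)=v/\|v\|$. For a unit vector $u$, let $\Pi_u^\perp=I-uu^\top$. The orthonormal Hermite polynomials are $h_p=\mathrm{He}_p/\sqrt{p!}$.

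As in [OSSW24], $d$ is large, and the width and all pretraining sizes are at most $d^K$ for a fixed $K\ge2$. Constants in $C,\lesssim,\asymp$ depend only on $K$ and on the parameters $P,R_c,\underline c,\tau,\alpha$ below. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\log d$. In a hypothesis, $\tilde\Omega$ means that a sufficiently large power is used.

### 2.1 Data Generating Process

**Assumption 1.** Tasks are independent. Within a task, examples are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad y=f_*(x)+\varsigma,\qquad f_*(x)=\sigma_*(\langle x,\beta\rangle).$$

1. **Index features.** $\beta$ is uniform on the unit sphere of an unknown subspace $\mathcal S$ of dimension $1\le r\le d/2$. We denote the projector onto $\mathcal S$ by $\Pi$.
2. **Link function.** $\sigma_*=\sum_{p=1}^Pc_ph_p$. The random vector $c$ is independent of $\beta$, with $0<\|c\|\le R_c$ a.s. and $\mathbb E\|c\|^2\ge\underline c^2>0$.
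3. **Noise.** The noise is independent of $(x,\beta,c)$. Either **(a)** $\varsigma\sim\mathrm{Unif}\{\pm\tau\}$ with $\tau\ge0$, or **(b)** $\varsigma\sim\mathcal N(0,\tau^2)$ with $\tau>0$ and $\|c\|\ge\underline c$ a.s.

Case (a) contains the setting of [OSSW24], which further requires $c_p=0$ for $p<Q$, $Q\ge2$, $\mathbb Ec_Q^2\asymp1$ and $r\lesssim\sqrt d$.

For a predictor $f$ reading a fresh context $(X,\mathbf y)$ of length $N$ and a query $x$, define
$$\mathcal E_N(f)=\mathbb E\big(f(X,\mathbf y,x)-f_*(x)\big)^2.$$
This controls the risk $\mathcal R_N(f)=\mathbb E|f-y|$ used in [OSSW24]. Indeed, in case (a),
$$\mathcal R_N(f)-\tau=\mathbb E(|f-f_*|-\tau)_+\le\min\Big\{\sqrt{\mathcal E_N(f)},\ \frac{\mathcal E_N(f)}{4\tau}\Big\},\tag{1}$$
where the second bound is omitted if $\tau=0$.

### 2.2 Student Model: Transformer with a Looped Attention Layer

Fix a small constant $\alpha>0$. For a context of length $N\ge3$, put $n=\lfloor(N-1)/2\rfloor$ and $k=\lceil\alpha n\rceil$. Let $\mathcal I\subset[n]$ index the $k$ largest of $|y_1|,\dots,|y_n|$, with ties broken by position. The last context token attends to these examples $L$ times:
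$$u^{(0)}=\mathrm{LN}(x_N),\qquad u^{(\ell+1)}=\mathrm{LN}\Big(W^\top\frac1k\sum_{i\in\mathcal I}Wx_i\,\langle x_i,u^{(\ell)}\rangle\Big),\qquad u=u^{(L)}.\tag{2}$$
This is masked linear attention with value matrix $W\in\mathbb R^{d\times d}$ and output projection $W^\top$, followed by normalization. Rescaling $W$ does not change $u$.

We then apply the MLP and linear attention of [OSSW24] to the scalars $\langle u,x_i\rangle$. With ReLU features $\phi(s)=m^{-1/2}\big((s-b_j)_+\big)_{j\in[m]}$ and attention matrix $\Gamma\in\mathbb R^{m\times m}$, the prediction is
$$f(X,\mathbf y,x;W,\Gamma)=\big\langle\Gamma\hat\mu(u),\phi(\langle u,x\rangle)\big\rangle,\qquad \hat\mu(u)=\frac1n\sum_{i=n+1}^{2n}y_i\,\phi(\langle u,x_i\rangle).\tag{3}$$

**Remark 1.** The model is idealized. The top-$k$ mask, the weight tying and the split of the context are built in. Pretraining must supply the subspace through $W$, and the rule for fitting the link through $\Gamma$.

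### 2.3 Pretraining: One Gradient Step and Ridge Regression

Stage $i\in\{1,2\}$ draws $T_i$ fresh tasks, each with a context of length $N_i$ and $q_i\ge1$ labeled queries. The protocol of [OSSW24] is $q_1=q_2=1$. Let $\hat L_i(W,\Gamma)$ be the average of $(y-f)^2$ over the $T_iq_i$ queries. The total number of labeled examples is
$$N_{\rm pt}=T_1(N_1+q_1)+T_2(N_2+q_2).$$

> **Algorithm 1.**
>
> **Initialize** $W^{(0)}=I_d$, $\Gamma^{(0)}=\gamma I_m$, and i.i.d. $b_j\sim\mathrm{Unif}[-B,B]$ with $B=\log d$.
>
> **Stage I.** $W^{(1)}=W^{(0)}-\eta_1\big[\nabla_W\hat L_1(W^{(0)},\Gamma^{(0)})+\lambda_1W^{(0)}\big]$.
>
> **Stage II.** $\Gamma^*=\arg\min_\Gamma\ \hat L_2(W^{(1)},\Gamma)+\lambda_2\|\Gamma\|_F^2$.
>
> **Output** $f(\,\cdot\,;W^{(1)},\Gamma^*)$.

## 3 Transformer Attains the Minimax Rate In-Context

### 3.1 Main Theorem

**Theorem 1.** *Under Assumption 1, fix $\alpha$ sufficiently small and then $C_1$ sufficiently large. Run Algorithm 1 with $L=\lceil C_1\log d\rceil$, $0<\gamma\le d^{-K-3}$, any $\eta_1=1/\lambda_1>0$, and*
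$$C_1d\le N_1\le2C_1d,\qquad T_1=\tilde\Omega(r+rd/q_1),\qquad m=\tilde\Omega(1),\qquad N_2\ge3.$$
*Set*
$$\varepsilon=\frac r{T_1}\Big(1+\frac d{q_1}\Big)+\frac1m+\frac1{T_2}+\frac{\tau}{\sqrt{T_2q_2}},\qquad\lambda_2=\Lambda\varepsilon+\frac r{\Lambda N_2},$$
*where $\Lambda$ is a sufficiently large power of $\log d$. With probability at least $0.99$ over the data and initialization, the output satisfies, for every $N^*\ge3$,*
$$\mathcal E_{N^*}(f)=\tilde O\Big(\frac r{N^*}+\frac r{N_2}+\varepsilon\Big).\tag{4}$$
*On the same event, for $N^*=N_2$,*
$$\mathcal E_{N^*}(f)\le\frac{Cr}{N^*}+\tilde O(\varepsilon).\tag{5}$$

The informal theorem follows from (5) with $q_1=N_1$, $q_2=1$, $T_1=\tilde O(r)$, $N_2=O(r)$ and $m,T_2=\tilde O(1)$. A general budget gives the following rate.

**Corollary 2.** *Given a budget $N_{\rm pt}=\tilde\Omega(dr)$, the sizes can be chosen so that, with probability at least $0.99$,*
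$$\mathcal E_{N^*}(f)=\tilde O\Big(\frac r{N^*}+\frac{dr}{N_{\rm pt}}\Big)\qquad\text{for all }3\le N^*\le dr.$$

*Proof.* Take $q_1=N_1$, $T_2=m=d$ and $T_1=N_2=q_2\asymp N_{\rm pt}/d$. In (4), use $N_{\rm pt}^{-1/2}\le1/d+d/N_{\rm pt}$ and $1/d\le r/N^*$. ∎

**Theorem 3 (Lower bounds).** *Let Assumption 1 hold with $r\ge2$.*

*(i) In case (b), consider any learner given $N_{\rm pt}$ pretraining examples, divided among tasks in any fixed way. There is a subspace $\mathcal S$ for which its output satisfies, with probability at least $1/7$,*
$$\mathcal E_{N^*}(f)\gtrsim\min\Big\{1,\ \frac r{N^*}+\frac{dr}{N_{\rm pt}+rN^*}\Big\}.$$

*(ii) In either case, if $\sigma_*=h_P$ with $P\ge2$ and $N^*<r$, every predictor has*
$$\mathcal E_{N^*}(f)\ge1-\frac{N^*}r-\frac1{r-N^*}.$$

*(iii) In either case, if $\sigma_*=h_P$, every predictor of the form $\sum_iy_i\,k_i(X,x)$ has*
$$\mathcal E_{N^*}(f)\ge1-\sqrt{(2P-1)!!\,N^*/r^P}.$$
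*This includes the transformer of [OSSW24] at every width and parameter value.*

For $r\le N^*\le d$, part (i) matches Corollary 2 up to logarithms.

**Comparison against earlier guarantees.** With one query per prompt and noise (a), equations (1) and (4) give
$$\mathcal R_{N^*}(f)-\tau=\tilde O\left(\sqrt{\frac{dr}{T_1}+\frac1m+\frac1{T_2}+\frac r{N_2}+\frac r{N^*}}\right).$$
In Theorem 1 of [OSSW24], the expression under the root is
$$\frac{r^{3P}}m+r^{4P}\Big(\frac1{T_2}+\frac1{N_2}+\frac1{N^*}\Big),$$
and $T_1=\tilde\Omega(d^{Q+1}r^Q)$ is assumed. Their bound has no term in $T_1$. At their value of $T_1$, our term $dr/T_1$ is at most $d^{-Q}$.

The table lists sufficient sizes for small error, omitting logarithms.

| | Test prompt | Pretraining examples | Link varies | Weights fixed at test time |
|---|---|---|---|---|
| [OSSW24] | $r^{4P}$ | $d^{2Q+1}r$ | yes | yes |
| [NSO+25] | $r^{3g_*/2}$ | $d^{\Theta(Q)}$ | no | yes |
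| [OHS25] | $r^{3g_*}$ | at least $d^{14}r^{6g_*}$ | no | yes |
| [KS25] | $r^{g_*+2}$ | $d^{2Q+4}r^4$ | yes | no |
| Theorem 1, $q_1=1$ | $r$ | $d^2r$ | yes | yes |
| Theorem 1, $q_1=N_1$ | $r$ | $dr$ | yes | yes |

### 3.2 Proof Sketch of Main Theorem

#### 3.2.1 Training the Looped Layer

At $W=I$, recursion (2) is a power iteration in $\mathbb R^d$. For $N_1\asymp d$, the overlap $\rho=\langle u,\beta\rangle$ has absolute value bounded away from both $0$ and $1$. The first fact removes the information exponent, since $|\rho|^Q$ is a constant. The second means that the loss can still be reduced by improving $u$.

We show that the initial ReLU readout rewards a larger overlap for every link. Rotation invariance and scale invariance then force the mean negative gradient to be close to a positive multiple of $\Pi/r-I/d$.

**Proposition 4.** *Let $W_0=\Pi-\frac r{d-r}(I-\Pi)$. Under the conditions of Theorem 1, with probability at least $0.995$, $W^{(1)}$ is a positive multiple of a symmetric matrix $W$ with*
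$$\|W-W_0\|^2=\tilde O\Big(\frac r{T_1}\Big(1+\frac d{q_1}\Big)\Big),\qquad\|W\|_F^2\le6r.$$

#### 3.2.2 Learning the Index and the Link In-Context

The squared Frobenius norm of $W$ acts as the dimension seen by the forward pass.

**Proposition 5.** *Fix a task $(\beta,c)$. Suppose that symmetric matrices $W,W_0$ satisfy*
$$\|W_0\|\le1,\qquad W_0\beta=\beta,\qquad\|W-W_0\|\le\delta\le\tfrac1{60},\qquad\|W\|_F^2\le D,\tag{6}$$
*where $D\ge1$. Then, for $\alpha,L$ as in Theorem 1 and every $N\ge3$,*
$$\mathbb E\min_\pm\|u\pm\beta\|^2\lesssim D/N+\delta^2+d^{-K}.$$

The readout now needs only $P$ univariate basis functions. We use the construction of [OSSW24] in this one-dimensional setting. Write $\mathcal E_N(\Gamma)$ for the error of $f(\,\cdot\,;W^{(1)},\Gamma)$.

**Proposition 6.** *With probability at least $0.999$ over the biases, there is a matrix $\bar\Gamma$ with $\|\bar\Gamma\|_F=\tilde O(1)$ such that, on the event of Proposition 4,*
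$$\mathcal E_N(\bar\Gamma)\le Cr/N+\tilde O(\varepsilon)\qquad\text{for all }N\ge3.$$

#### 3.2.3 Generalization Error Analysis

We compare $\Gamma^*$ with $\bar\Gamma$ through the normal equations, which keeps Stage II within the optimal budget. To pass from length $N_2$ to length $N^*$, we compare both predictors with one that knows $\pm\beta$.

## 4 Conclusion and Future Direction

A looped attention layer lets a gradient-trained transformer learn task-dependent single-index polynomials from $O(r)$ in-context examples, after pretraining on $\tilde O(dr)$ examples. Several limitations remain.

- Stage I uses prompts of length $\Theta(d)$. The theorem of [OSSW24] also permits shorter prompts, at the price of at least $d^{2Q}r$ tasks. We do not cover that regime.
- The lower bound on pretraining is proved only for Gaussian noise. For two-point noise, we prove optimality only of the order of the prompt length.
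- The top-$k$ mask is fixed. It would be interesting to show that a standard softmax transformer learns such a selection rule.

## A Preliminaries

For unit vectors $u,\beta$, Mehler's formula gives
$$\mathbb E\big[h_p(\langle\beta,x\rangle)\mid\langle u,x\rangle\big]=\langle u,\beta\rangle^p\,h_p(\langle u,x\rangle).\tag{A.1}$$

Write $X\prec a$ if $\|X\|_{L^j}=\tilde O(a)$ for $j=C\log d$ and every fixed $C$. By Hölder's and Minkowski's inequalities, such bounds multiply and are preserved by averaging. Gaussian hypercontractivity gives $y\prec1$. Also $\|\phi(s)\|\le|s|+B$ and $\|\phi'(s)\|\le1$.

We use three published inequalities.

**(F1)** [KL17] Let $\hat\Sigma$ be the second-moment matrix of $k$ independent $\mathcal N(0,\Sigma)$ vectors. For $t\ge1$ and $a=\operatorname{tr}\Sigma+t\|\Sigma\|$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|a/k}+a/k.$$

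**(F2)** [Tro16, Theorem I] Independent centered symmetric $d\times d$ matrices $Y_t$ satisfy
$$\mathbb E\Big\|\sum_tY_t\Big\|^2\lesssim\log d\,\Big\|\sum_t\mathbb EY_t^2\Big\|+\log^2d\ \mathbb E\max_t\|Y_t\|^2.$$

**(F3)** [Tro12, Theorem 1.1] If $Y_1,\dots,Y_T$ are independent $D\times D$ matrices with $0\preceq Y_t\preceq aI$ and $\mathbb EY_t=I$, then $T^{-1}\sum_tY_t\succeq I/2$ with probability at least $1-De^{-T/(8a)}$.

## B Proofs for the Looped Layer

### B.1 The Forward Pass

Fix a task $(\beta,c)$, and note that $k\asymp n\asymp N$. Put
$$z_i=\langle x_i,\beta\rangle,\qquad\theta=\frac1k\sum_{i\in\mathcal I}z_i^2,\qquad M=\frac1k\sum_{i\in\mathcal I}x_ix_i^\top.$$

**Lemma 7.** *For sufficiently small $\alpha$, uniformly over tasks,*
$$\mathbb P(4\le\theta\le2n/k)\ge1-Ce^{-n/C}.$$

*Proof.* The upper bound follows from the chi-square tail for $\sum_{i\le n}z_i^2$. We turn to the lower bound.

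In case (a), let $A(c)=\max_{|z|\le2}|\sigma_*(z)|$. The probability $\mathbb P(|\sigma_*(z)|>A(c))$ is positive because $\sigma_*$ is a nonconstant polynomial. It is invariant under scaling $c$, and lower semicontinuous in $c$ by Fatou's lemma. By compactness of the unit sphere, it is at least some $p_0(P)>0$.

The noise has the sign of $\sigma_*(z)$ with probability $1/2$, or is zero. Hence $|y|>A(c)+\tau$ with probability at least $p_0/2$. This inequality forces $|z|>2$. If $\alpha\le p_0/4$, Hoeffding's inequality gives at least $k$ such examples, except with probability $e^{-n/C}$. Then $\theta\ge4$.

In case (b), let $A=\sup\{|\sigma_*(z)|:|z|\le3,\ \|c\|\le R_c\}$. The same compactness argument on $\underline c\le\|c\|\le R_c$ gives $\mathbb P(|\sigma_*(z)|>A+1)\ge p_0>0$. Let $\bar\Phi$ be the standard normal tail. Choose $s$ with $\bar\Phi(s)=\alpha/8$ and set $t=A+\tau s$. Then
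$$\mathbb P(|y|>t,\ |z|\le3)\le\alpha/4,\qquad\mathbb P(|y|>t)\ge p_0\bar\Phi(s-1/\tau)\ge2\alpha.$$
The last inequality holds for small $\alpha$ because $\bar\Phi(s-1/\tau)/\bar\Phi(s)\to\infty$ as $s\to\infty$. Except with probability $2e^{-n/C}$, at least $k$ examples have $|y|>t$, and at most $k/2$ of those have $|z|\le3$. Then $\theta\ge9/2$. ∎

Condition on $(z_i,y_i)_{i\le n}$. This determines $\mathcal I$ and $\theta$, while the vectors $\xi_i=\Pi_\beta^\perp x_i$ remain i.i.d. $\mathcal N(0,\Pi_\beta^\perp)$. Thus
$$M=\bar M+\beta w^\top+w\beta^\top+E,\tag{B.1}$$
where
$$\bar M=\theta\beta\beta^\top+\Pi_\beta^\perp,\qquad w=\frac1k\sum_{i\in\mathcal I}z_i\xi_i\sim\mathcal N\Big(0,\frac\theta k\Pi_\beta^\perp\Big),\qquad E=\frac1k\sum_{i\in\mathcal I}\xi_i\xi_i^\top-\Pi_\beta^\perp.$$

**Lemma 8.** *Assume (6) and $\theta\ge4$. Let $H=WMW$ have eigenvalues $\nu_1\ge\nu_2\ge\dots\ge0$ and top unit eigenvector $v$. Put $\zeta=\|H-W_0\bar MW_0\|/\theta$.*

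*(i) For $t\ge1$, with conditional probability at least $1-2e^{-t}$,*
$$\zeta\le3\delta+C\Big(\sqrt{\frac{D+t}k}+\frac{D+t}k\Big).$$

*(ii) If $\zeta\le1/10$, then $0.9\theta\le\nu_1\le1.1\theta$, $\ \nu_2\le\nu_1/2$, and $\|\Pi_\beta^\perp v\|\le2\zeta$.*

*Proof.* We have $\|W\|\le2$ and $\|W\bar MW-W_0\bar MW_0\|\le3\theta\delta$. Gaussian concentration gives $\|Ww\|\lesssim\sqrt{\theta(D+t)/k}$ with probability at least $1-e^{-t}$. Applying (F1) to the vectors $W\xi_i$ bounds $\|WEW\|$. This proves (i).

For (ii), write
$$W_0\bar MW_0=\theta\beta\beta^\top+W_0\Pi_\beta^\perp W_0.$$
The last matrix is positive semidefinite, has norm at most $1$, and annihilates $\beta$. Weyl's inequality gives the bounds on $\nu_1$, and also $\nu_2\le1+0.1\theta\le0.35\theta$. Projecting $Hv=\nu_1v$ off $\beta$ gives $(\nu_1-1)\|\Pi_\beta^\perp v\|\le\zeta\theta$. Finally, $\nu_1-1\ge0.65\theta$. ∎

**Proof of Proposition 5.** We may assume $k\ge C'D$ for a large constant $C'$, since otherwise the claim is trivial. Lemma 7 and Lemma 8(i) with $t=k/C'$ show that the event $\{\theta\ge4,\ \zeta\le1/10\}$ fails with probability $O(1/N)$. Integrating the tail in Lemma 8(i) gives
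$$\mathbb E[\zeta^2\mathbb I_{\theta\ge4}]\lesssim\delta^2+D/N.$$

Work on that event. Recursion (2) gives $u=\mathrm{LN}(WH^{L-1}a)$ with $a=WMx_N$. Given $M$, the variable $\langle v,a\rangle$ is centered Gaussian with standard deviation $\|MWv\|\ge\nu_1/2$. Moreover, $\|a\|^2\le\nu_1x_N^\top Mx_N$ and $\mathbb E[x_N^\top Mx_N]\le d/\alpha$. So, outside an event of probability $O(d^{-K})$,
$$|\langle v,a\rangle|\ge\nu_1d^{-K},\qquad\|a\|^2\le\nu_1d^{K+1}.$$

Since $\nu_2\le\nu_1/2$, the vector $v'=\mathrm{LN}(H^{L-1}a)$ is within $2^{1-L}d^{2K+1}\le d^{-K}$ of $\pm v$. By Lemma 8(ii), it is within $C\zeta+d^{-K}$ of $\pm\beta$. Finally, $\|Wv'\mp\beta\|\le\delta+\|v'\mp\beta\|$, and normalization at most doubles this distance. Square and take expectations. ∎

### B.2 Calculation of Population Gradient

Consider one Stage I task, so that $W=I$, $H=M$ and $n\asymp d$. Let $\mathcal A$ be the event
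$$4\le\theta\le\frac{2n}k,\qquad\|M-\bar M\|\le\frac\theta{10},\qquad\|w\|^2\ge\frac{\theta d}{2k},\qquad|\langle v,u^{(0)}\rangle|\ge d^{-K-2}.$$
The first three conditions fail with probability $O(e^{-d/C})$. This follows from Lemma 7, Lemma 8(i) with $W_0=I$ and $D=t=d$, and a chi-square tail. Since $u^{(0)}$ is uniform on the sphere and independent of $M$,
$$\mathbb P(\mathcal A^c\mid\beta,c)\lesssim d^{-K-1}.\tag{B.2}$$
Below, $u=u(I)$ is the output of (2) at initialization and $\rho=\langle u,\beta\rangle$.

**Lemma 9.** *On $\mathcal A$, we have $\rho^2\ge1/2$ and $1-\rho^2\gtrsim1$. Define*
$$R=M/\nu_1-vv^\top,\qquad Z=\Pi_u^\perp(I-R)^{-1}\Pi_u^\perp.$$
*Then $\Pi_u^\perp\preceq Z\preceq2\Pi_u^\perp$, and for every vector $g$,*
$$\Big\|\nabla_W\langle g,u(W)\rangle\big|_{W=I}-\big(Zgu^\top+ug^\top Z\big)\Big\|_F\le d^{-K-3}\|g\|.$$

*Proof.* Lemma 8(ii) gives $0\preceq R\preceq I/2$, and hence the bounds on $Z$.

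Choose the sign of $v$ so that $\omega=\langle v,u^{(0)}\rangle>0$. Put $\tilde M=M/\nu_1$ and $a_j=\tilde M^ju^{(0)}/\|\tilde M^Lu^{(0)}\|$, so that $a_L=u$. For $1\le j\le L$ we have $\tilde M^ju^{(0)}=\omega v+R^ju^{(0)}$. Therefore
$$\|a_j\|\le1/\omega,\qquad\|a_j-v\|\le2^{1-j}/\omega.\tag{B.3}$$
In particular, $\|u-v\|=o(1)$.

Lemma 8(ii) gives $\langle v,\beta\rangle^2\ge0.96$. For a bound in the other direction, (B.1) gives $w=\Pi_\beta^\perp(M-\nu_1I)\beta$. Since $(M-\nu_1I)v=0$ and $\|M-\nu_1I\|\le\nu_1$, we get $\|w\|\le\nu_1\|\Pi_v^\perp\beta\|$. Hence
$$1-\langle v,\beta\rangle^2\ge\frac{\theta d}{2k(1.1\theta)^2}\ge\frac d{5n}\gtrsim1.$$
The claims on $\rho$ follow.

Now perturb $W=I$ in a direction $\dot W$, and let $\dot A=\dot W+\dot W^\top$. Differentiating $u(W)=\mathrm{LN}((W^\top W\tilde M)^Lu^{(0)})$ gives
$$\dot u=\sum_{\ell=0}^{L-1}\Pi_u^\perp\tilde M^\ell\dot A\,a_{L-\ell}.$$
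The matrix $\Pi_v^\perp\tilde M^\ell=\Pi_v^\perp R^\ell\Pi_v^\perp$ has norm at most $2^{-\ell}$. In each summand, replace $\Pi_u^\perp$ by $\Pi_v^\perp$ and then $a_{L-\ell}$ by $v$. By (B.3), this changes the summand by $O(2^{-L}\omega^{-2}\|\dot A\|)$. Summing the geometric series and replacing $v$ by $u$ yields
$$\|\dot u-Z\dot Au\|\lesssim L2^{-L}\omega^{-2}\|\dot A\|.$$
For large $C_1$, this is at most $d^{-K-3}\|\dot W\|_F$. To finish, note that
$$\langle g,Z\dot Au\rangle=\langle\dot W,\ Zgu^\top+ug^\top Z\rangle.\qquad∎$$

We next study the initial readout. Let
$$\mu(u)=\mathbb E_x[f_*(x)\phi(\langle u,x\rangle)],\qquad\psi_p(b)=\mathbb E_{s\sim\mathcal N(0,1)}[h_p(s)(s-b)_+].$$
By (A.1), for unit $u$,
$$\|\mu(u)\|^2=\Psi(\rho):=\frac1m\sum_{j=1}^m\Big(\sum_{p=1}^Pc_p\rho^p\psi_p(b_j)\Big)^2.$$

**Lemma 10.** *If $m\ge CB^2$, then with probability at least $0.999$ over the biases, $\rho\Psi'(\rho)\gtrsim\|c\|^2/B$ for all $c\in\mathbb R^P$ and all $\rho^2\in[1/2,1]$.*

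*Proof.* Let $\varphi$ be the standard normal density. Integration by parts gives $\psi_1=\bar\Phi$ and $\psi_p=\mathrm{He}_{p-2}\,\varphi/\sqrt{p!}$ for $p\ge2$. Put
$$t_p=c_p\rho^p,\qquad t'=(t_2,\dots,t_P),\qquad F=\sum_{p\ge2}t_p\psi_p,\qquad\tilde F=\sum_{p\ge2}p\,t_p\psi_p.$$
Then
$$\mathbb E_b[\rho\Psi'(\rho)]=\frac1B\int_{-B}^B(t_1\bar\Phi+F)(t_1\bar\Phi+\tilde F)\,db.$$

The functions $\chi_j=\mathrm{He}_j\varphi$ satisfy $\chi_j'=-\chi_{j+1}$ and $b\chi_j=\chi_{j+1}+j\chi_{j-1}$. Hence $j\chi_j=-\chi_j''-(b\chi_j)'$, and so $\tilde F=2F-F''-(bF)'$. Integrating by parts,
$$\int_{\mathbb R}F\tilde F=\int_{\mathbb R}(F')^2+\frac32\int_{\mathbb R}F^2\gtrsim\|t'\|^2.$$
The last step uses the linear independence of $\psi_2,\dots,\psi_P$. Restricting the integral to $[-B,B]$ changes it by $o(\|t'\|^2)$.

The $t_1^2$ term contributes at least $Bt_1^2/4$, and the cross terms are $O(|t_1|\|t'\|)$. Since $B$ is large, it follows that
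$$\mathbb E_b[\rho\Psi'(\rho)]\gtrsim\|t\|^2/B.$$

Finally, $\rho\Psi'(\rho)$ is a quadratic form in $t$ whose $P^2$ coefficients are averages of $m$ bounded i.i.d. variables. With probability at least $0.999$, each is within $C/\sqrt m$ of its mean. Since $\|t\|^2\ge2^{-P}\|c\|^2$, the claim follows. ∎

Fix biases for which Lemma 10 holds. Let $(\tilde x_j,\tilde y_j)_{j\le q_1}$ be the queries of the task, and put $f_j(u)=\langle\hat\mu(u),\phi(\langle u,\tilde x_j\rangle)\rangle$. The negative gradient of the task's loss with respect to $u$ exists a.s. and equals $2\gamma(g-\gamma g')$, where
$$g=\frac1{q_1}\sum_j\tilde y_j\nabla f_j(u),\qquad g'=\frac1{q_1}\sum_jf_j(u)\nabla f_j(u).$$
Let $\mathcal F$ be generated by $\beta$, $c$, the first $n$ examples and $x_N$. It determines $u$, $Z$ and $\mathcal A$. Set $V=1+d/q_1$.

**Lemma 11.** *We have $\Pi_u^\perp\mathbb E[g\mid\mathcal F]=\Psi'(\rho)\Pi_u^\perp\beta$. Moreover, $\|g\|\prec\sqrt V$ and $\|g'\|\prec\sqrt d$.*

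*Proof.* Let $\tilde\mu(u)=q_1^{-1}\sum_j\tilde y_j\phi(\langle u,\tilde x_j\rangle)$, so that $g=\nabla_u\langle\hat\mu(u),\tilde\mu(u)\rangle$. Given $\mathcal F$, the functions $\hat\mu$ and $\tilde\mu$ are independent with mean $\mu$. Their inner product is locally Lipschitz with an integrable constant, so dominated convergence gives $\mathbb E[g\mid\mathcal F]=\nabla\|\mu(u)\|^2$. On the sphere, $\|\mu(u)\|^2=\Psi(\langle u,\beta\rangle)$. Taking the tangential component proves the first claim.

For the second, write
$$g=\frac1n\sum_{i=n+1}^{2n}a_ix_i+\frac1{q_1}\sum_j\tilde a_j\tilde x_j,$$
where $a_i=y_i\langle\phi'(\langle u,x_i\rangle),\tilde\mu(u)\rangle$ and $\tilde a_j=\tilde y_j\langle\phi'(\langle u,\tilde x_j\rangle),\hat\mu(u)\rangle$. These coefficients are $\prec1$. Given $\mathcal F$, they depend only on the noises and on the projections of the inputs onto $\operatorname{span}(u,\beta)$.

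The component of $g$ in that span has norm $\prec1$. Given these projections and noises, the other component is isotropic Gaussian on the orthogonal complement. Its variance per coordinate is
$$n^{-2}\sum_ia_i^2+q_1^{-2}\sum_j\tilde a_j^2\prec1/n+1/q_1.$$
As $n\asymp d$, this gives $\|g\|\prec\sqrt V$. The last claim follows from $f_j\prec1$ and $\|\nabla f_j\|\prec\sqrt d$. ∎

Define $G=Zgu^\top+ug^\top Z$ on $\mathcal A$, and $G=0$ otherwise.

Applying an orthogonal matrix $O$ to $\beta$ and to all inputs preserves the labels and the event $\mathcal A$. It maps $G$ to $OGO^\top$. Hence $\mathbb E[G\mid\beta]$ is a combination of $\beta\beta^\top$ and $I$ whose coefficients do not depend on $\beta$. Also $\operatorname{tr}G=0$, because $Zu=0$. So, for a scalar $\kappa$,
$$\mathbb E[G\mid\beta]=\kappa\Big(\beta\beta^\top-\frac Id\Big),\qquad\mathbb EG=\kappa\Big(\frac\Pi r-\frac Id\Big)=\frac{\kappa(1-r/d)}r\,W_0.\tag{B.4}$$
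By Lemma 11,
$$\kappa(1-1/d)=\mathbb E[\beta^\top G\beta]=2\,\mathbb E\big[\mathbb I_{\mathcal A}\,\rho\Psi'(\rho)\,\beta^\top Z\beta\big].$$
On $\mathcal A$, Lemma 9 gives $\beta^\top Z\beta\ge1-\rho^2\gtrsim1$. Lemma 10 and (B.2) now give
$$\kappa\gtrsim\mathbb E\|c\|^2/B\gtrsim1/\log d.\tag{B.5}$$

### B.3 Concentration of Empirical Gradient

**Proof of Proposition 4.** Let $G_t$ be the matrix $G$ for task $t$, and put $Y=T_1^{-1}\sum_t(G_t-\mathbb EG)$. Lemmas 9 and 11 give $\|G\|_F\prec\sqrt V$. Since $T_1\le d^K$,
$$\mathbb E\|Y\|_F^2=\tilde O(V/T_1),\qquad\mathbb E\max_t\|G_t-\mathbb EG\|^2=\tilde O(V).$$

The symmetry used in (B.4) also gives $\mathbb E[G^2\mid\beta]=a\beta\beta^\top+a'\Pi_\beta^\perp$. Here $a,a'\ge0$ and $a+(d-1)a'=\mathbb E\|G\|_F^2$. Averaging over $\beta$,
$$\|\mathbb EG^2\|\le a/r+a'=\tilde O(V/r).$$
By (F2) and $T_1\ge r$, we obtain $\mathbb E\|Y\|^2=\tilde O(V/(rT_1))$.

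Since $\lambda_1=1/\eta_1$, we have $W^{(1)}=-\eta_1\nabla_W\hat L_1$. This matrix is symmetric, because the loss depends on $W$ through $W^\top W$ and $W^{(0)}=I$.

By (B.2), $\mathcal A$ holds for all tasks with probability $1-O(1/d)$. In that case, the chain rule and Lemma 9 give
$$\frac{W^{(1)}}{2\eta_1\gamma}=\mathbb EG+Y+Y',\qquad\|Y'\|_F\le\frac1{T_1}\sum_t\big(d^{-K-3}\|g_t\|+5\gamma\|g_t'\|\big).$$
The last expression has mean $\tilde O(d^{-K-5/2})$.

Define $W$ by multiplying $W^{(1)}/(2\eta_1\gamma)$ by $r/(\kappa(1-r/d))$. By (B.5), this factor is positive and $\tilde O(r)$. Three applications of Markov's inequality show that, outside a further event of probability $0.003$,
$$\|W-W_0\|^2=\tilde O(rV/T_1),\qquad\|W-W_0\|_F^2=\tilde O(r^2V/T_1)\le r.$$
Since $\|W_0\|_F^2=r+r^2/(d-r)\le2r$, we get $\|W\|_F^2\le6r$. Including Lemma 10, the total failure probability is at most $0.005$. ∎

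Because $r\le d/2$ and $T_1=\tilde\Omega(rV)$, condition (6) holds with $D=6r$ for every unit $\beta\in\mathcal S$. Also $d^{-K}\le1/m\le\varepsilon$. Thus, on the event of Proposition 4, a fresh prompt of any length $N\ge3$ satisfies
$$\mathbb E\min_\pm\|u\pm\beta\|^2\le Cr/N+\tilde O(\varepsilon).\tag{B.6}$$

## C Construction of Attention Matrix

From now on, $u$ is computed with $W^{(1)}$, and $\rho=\langle u,\beta\rangle$.

**Proof of Proposition 6.** Take a $C^2$ cutoff with bounded derivatives that equals $1$ on $[-B+1,B-1]$ and vanishes outside $[-B,B]$. Let $\tilde h_p$ be its product with $h_p$. In the Gaussian $L^4$ norm, $\|\tilde h_p-h_p\|_{L^4}\le d^{-K}$. Taylor's formula gives, for every $s$,
$$\tilde h_p(s)=\int_{-B}^B\tilde h_p''(b)(s-b)_+\,db.$$

Set $a_p=m^{-1/2}\big(2B\tilde h_p''(b_j)\big)_{j\in[m]}$ and $\hat h_p=\langle a_p,\phi\rangle$. Then $\|a_p\|=\tilde O(1)$. For each $s$, the value $\hat h_p(s)$ is an average of $m$ i.i.d. variables with mean $\tilde h_p(s)$ and size $\tilde O(1+|s|)$. Its fourth central moment is therefore $\tilde O((1+|s|)^4/m^2)$. Integrate over $s$ and apply Markov's inequality. With probability at least $0.999$,
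$$\max_{p\le P}\|\hat h_p-h_p\|_{L^4}=\tilde O(m^{-1/2})\le1.$$

Take $\bar\Gamma=\sum_pa_pa_p^\top$, which has $\|\bar\Gamma\|_F=\tilde O(1)$. The prediction becomes
$$f=\sum_{p=1}^P\hat c_p\,\hat h_p(\langle u,x\rangle),\qquad\hat c_p=\frac1n\sum_{i=n+1}^{2n}y_i\hat h_p(\langle u,x_i\rangle).$$
Condition on $(u,\beta,c)$. By (A.1) and Cauchy–Schwarz, $\hat c_p$ has mean $c_p\rho^p+\tilde O(m^{-1/2})$ and variance $O(1/N)$. It is independent of $x$. So the mean squared distance between $f$ and $\sum_pc_p\rho^ph_p(\langle u,x\rangle)$ is at most $C/N+\tilde O(1/m)$.

By (A.1) again,
$$\mathbb E_x\Big(\sum_pc_p\rho^ph_p(\langle u,x\rangle)-f_*(x)\Big)^2=\sum_pc_p^2(1-\rho^{2p})\le PR_c^2\min_\pm\|u\pm\beta\|^2.$$
Now apply (B.6). ∎

## D Generalization Error Analysis and Proof of Theorem 1

Condition on biases and Stage I data for which Propositions 4 and 6 hold. The prediction is linear in $\Gamma$:
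$$f=\langle\Gamma,\Xi\rangle,\qquad\Xi=\phi(\langle u,x\rangle)\,\hat\mu(u)^\top,\qquad\|\Xi\|_F\prec1.$$

### D.1 Ridge Regression

**Lemma 12.** *With probability at least $0.998$ over the Stage II data,*
$$\mathcal E_{N_2}(\Gamma^*)\le Cr/N_2+\tilde O(\varepsilon),\qquad\|\Gamma^*\|_F=\tilde O(1).$$

*Proof.* Regard $\Xi$ and $\Gamma$ as vectors in $\mathbb R^{m^2}$, and write $\lambda=\lambda_2$. Let $\Sigma=\mathbb E\,\Xi\Xi^\top$ at length $N_2$, and let $\hat\Sigma$ be its empirical version over the Stage II queries.

Since $\|\Xi\|\prec1$, there is $A=\tilde O(1)$ with $\mathbb E[\|\Xi\|^2\mathbb I_{\|\Xi\|>A}]\le d^{-K}\le\lambda$. Let $S_t$ be the average of $\Xi\Xi^\top\mathbb I_{\|\Xi\|\le A}$ over the queries of task $t$, and let $\Sigma_A=\mathbb ES_t$. We claim that, with probability at least $0.999$,
$$\hat\Sigma+\lambda I\succeq\tfrac12(\Sigma_A+\lambda I)\succeq\tfrac14(\Sigma+\lambda I).\tag{D.1}$$
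The second inequality follows from $\Sigma\preceq\Sigma_A+\lambda I$. The first is immediate if $\lambda\ge A^2$. Otherwise, apply (F3) to the independent matrices
$$(\Sigma_A+\lambda I)^{-1/2}(S_t+\lambda I)(\Sigma_A+\lambda I)^{-1/2}.$$
They have norm at most $2A^2/\lambda$. Since $\lambda T_2\ge\Lambda$, the failure probability is at most $m^2e^{-\Lambda/(16A^2)}\le0.001$.

Put $U=\Gamma^*-\bar\Gamma$ and $e_{tj}=f_*^t(\tilde x_{tj})-\langle\bar\Gamma,\Xi_{tj}\rangle$. The normal equations read
$$(\hat\Sigma+\lambda I)U=\frac1{T_2q_2}\sum_{t,j}e_{tj}\Xi_{tj}+\frac1{T_2q_2}\sum_{t,j}\varsigma_{tj}\Xi_{tj}-\lambda\bar\Gamma.$$
Measure the three terms on the right in the squared norm defined by $(\hat\Sigma+\lambda I)^{-1}$.

- The first is at most the average of $e_{tj}^2$, whose expectation is $\mathcal E_{N_2}(\bar\Gamma)$.
- The query noises are centered, and independent of each other and of all features. So the second has expectation at most $\tau^2\mathbb E\|\Xi\|^2/(\lambda T_2q_2)=\tilde O(\varepsilon^2/\lambda)=\tilde O(\varepsilon)$.
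- The third is at most $\lambda\|\bar\Gamma\|_F^2\le r/N_2+\tilde O(\varepsilon)$, once $\Lambda\ge\|\bar\Gamma\|_F^2$.

By Markov's inequality, (D.1) and Proposition 6, with probability at least $0.998$,
$$\langle U,\Sigma U\rangle+\lambda\|U\|^2\le Cr/N_2+\tilde O(\varepsilon).$$
The right side is $\tilde O(\lambda)$, so $\|U\|=\tilde O(1)$. Finally, $\mathcal E_{N_2}(\Gamma^*)\le2\mathcal E_{N_2}(\bar\Gamma)+2\langle U,\Sigma U\rangle$. ∎

### D.2 Changing the Prompt Length

**Lemma 13.** *For every $\Gamma$ and all $N,N'\ge3$,*
$$\Big|\sqrt{\mathcal E_N(\Gamma)}-\sqrt{\mathcal E_{N'}(\Gamma)}\Big|\le\|\Gamma\|_F\cdot\tilde O\Big(\sqrt{r/N+r/N'+\varepsilon}\Big).$$

*Proof.* Let $\bar u$ be the point of $\{\pm\beta\}$ closer to $u$, with ties broken by a fair coin. Replacing $x_N$ by $-x_N$ flips $u$, and the model never reads $y_N$. So, given the task, $\bar u$ is uniform on $\{\pm\beta\}$ and independent of $x$.

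Put $\bar\Xi=\phi(\langle\bar u,x\rangle)\mu(\bar u)^\top$. The law of $(\bar\Xi,f_*(x))$ does not depend on $N$.

Since $\phi$ is $1$-Lipschitz,
$$\mathbb E_x\|\phi(\langle u,x\rangle)-\phi(\langle\bar u,x\rangle)\|^2\le\|u-\bar u\|^2,\qquad\|\mu(u)-\mu(\bar u)\|\le R_c\|u-\bar u\|.$$
Given $(u,\beta,c)$, the error $\hat\mu(u)-\mu(u)$ is independent of $x$ and has mean squared norm $O(B^2/N)$. Also $\|\mu(\bar u)\|=O(B)$ and $\mathbb E_x\|\phi(\langle u,x\rangle)\|^2=O(B^2)$. With (B.6), these bounds give
$$\mathbb E\|\Xi-\bar\Xi\|_F^2=\tilde O(r/N+\varepsilon).$$
Use the triangle inequality in $L^2$ to compare both lengths with $\|\langle\Gamma,\bar\Xi\rangle-f_*(x)\|_{L^2}$. ∎

**Proof of Theorem 1.** Proposition 4, Proposition 6 and Lemma 12 hold together with probability at least $0.992$. Lemma 12 gives (5). Lemma 13 with $\Gamma=\Gamma^*$, $N=N^*$ and $N'=N_2$ gives (4). ∎

## E Proof of Theorem 3

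**Lemma 14.** *Let $V$ be uniform on the $D\times s$ matrices with orthonormal columns, where $s\le D$. If $\|\hat V\|_F^2=s$ and the mutual information satisfies $\mathsf I(V;\hat V)\le Ds/24$, then $\mathbb E\|\hat V-V\|_F^2\ge s$.*

*Proof.* Realize $V$ as the polar factor of a standard Gaussian matrix $G$. Then $V$ is independent of $G^\top G$, and $\mathbb E[G\mid V]=(\mathbb E\sigma)V$, where $\sigma$ is a uniformly chosen singular value of $G$.

We have $\mathbb E\sigma^2=D$ and $\mathbb E\sigma^4=D(D+s+1)\le3D^2$. Hölder's inequality gives $\mathbb E\sigma\ge\sqrt{D/3}$. By Jensen's inequality, every fixed $U$ with $\|U\|_F^2=s$ satisfies
$$\mathbb Ee^{t\langle U,V\rangle}\le e^{3t^2s/(2D)}.$$
The Donsker–Varadhan inequality now gives, for $t>0$,
$$t\,\mathbb E\langle\hat V,V\rangle\le\mathsf I(V;\hat V)+3t^2s/(2D).$$
Taking $t=D/6$ yields $\mathbb E\langle\hat V,V\rangle\le s/2$, which is the claim. ∎

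**Proof of (i).** It suffices to prove the bound for each of the two terms separately.

*The subspace term.* Draw $V$ as in Lemma 14 with $D=d-r$ and $s=r$. For $\delta^2\le1/2$, generate the index of each task as
$$\beta=\big(\sqrt{1-\delta^2}\,a,\ \delta Va\big),\qquad a\sim\mathrm{Unif}(\mathbb S^{r-1}).$$
Given $V$, this is uniform on the unit sphere of an $r$-dimensional subspace.

For given $(a,c)$, let $f_v$ be the target obtained by replacing $Va$ with a unit vector $v$. Two such indices have overlap $\rho\ge0$, and $\|f_v-f_{v'}\|_{L^2}^2=2\sum_pc_p^2(1-\rho^p)$. Therefore
$$\underline c^2\delta^2\|v-v'\|^2\le\|f_v-f_{v'}\|_{L^2}^2\le PR_c^2\delta^2\|v-v'\|^2.\tag{E.1}$$

On a test prompt, let $\hat v$ minimize the $L^2$ distance from $f_v$ to the predicted function. Let $\ell\in[0,4]$ be the conditional mean of $\|\hat v-Va\|^2$ given $V$ and the trained predictor. The triangle inequality and (E.1) give
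$$\mathcal E_{N^*}(f)\ge\underline c^2\delta^2\ell/4.$$

Run the predictor on $r$ test prompts whose vectors $a_1,\dots,a_r$ form a uniformly random orthonormal basis. Each prompt separately has the correct joint law with the pretraining data. Put $\hat V=\sum_j\hat v_ja_j^\top$. Then $\|\hat V\|_F^2=r$ and $\mathbb E\|\hat V-V\|_F^2=r\,\mathbb E\ell$.

This estimator uses $N'=N_{\rm pt}+rN^*$ labels. The inputs, the links, the vectors $a$ and the learner's randomness are independent of $V$; condition on them. By convexity, the mutual information is at most the mean KL divergence between the label laws under $V$ and under an independent copy of $V$. Since the noise is Gaussian, (E.1) gives
$$\mathsf I(V;\hat V)\le N'PR_c^2\delta^2/\tau^2.$$

Choose $\delta^2=\min\{1/2,\ Ds\tau^2/(24PR_c^2N')\}$. Lemma 14 gives $\mathbb E\ell\ge1$, so $\mathbb P(\ell\ge1/2)\ge1/7$. The same probability bound holds for some fixed $V$. Since $Ds\ge dr/2$, this proves the subspace term.

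*The prompt term.* Fix $\mathcal S$ and write the test index as $\beta=O(\sqrt{1-\delta^2},\delta V)$. Here $O:\mathbb R^r\to\mathcal S$ is a uniformly random isometry, revealed to the estimator, and $V$ is uniform on $\mathbb S^{r-2}$. The pretraining data are independent of $(O,V)$.

Repeat the argument with $D=r-1$, $s=1$ and $N'=N^*$, taking $\ell$ to be the conditional mean of $\|\hat v-V\|^2$ given the trained predictor. It gives $\mathcal E_{N^*}(f)\gtrsim\min\{1,r/N^*\}$ with probability at least $1/7$. ∎

**Proof of (ii).** Reveal $\mathcal S$, the inputs and all the values $\langle x_i,\beta\rangle$. These determine the projection $a$ of $\beta$ onto $\operatorname{span}(\Pi x_1,\dots,\Pi x_{N^*})$, and $\mathbb E\|a\|^2=N^*/r$. The direction of $\beta-a$ remains uniform in a subspace of dimension $r-N^*$.

Let $\beta,\beta'$ be independent draws from this posterior. By (A.1), the Bayes risk equals
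$$1-\mathbb E\langle\beta,\beta'\rangle^P\ge1-\mathbb E\langle\beta,\beta'\rangle^2\ge1-\mathbb E\|a\|^4-\frac1{r-N^*}.$$
Use $\|a\|^4\le\|a\|^2$. ∎

**Proof of (iii).** We may assume that the risk is finite. Given $X$, the predicted function then lies in a subspace of $L^2$ that has dimension at most $N^*$ and is independent of $\beta$. Let $\Pi_X$ be its projector, and let $\Sigma_*=\mathbb E[f_*\otimes f_*]$.

For independent indices $\beta,\beta'$, (A.1) gives
$$\|\Sigma_*\|_{\rm HS}^2=\mathbb E\langle\beta,\beta'\rangle^{2P}\le(2P-1)!!/r^P.$$
By Cauchy–Schwarz,
$$\mathcal E_{N^*}(f)\ge1-\mathbb E\operatorname{tr}(\Pi_X\Sigma_*)\ge1-\sqrt{N^*}\,\|\Sigma_*\|_{\rm HS},$$
which proves the claim. ∎
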